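# On the stationary points of Nesterov's piecewise linear Chebyshev–Rosenbrock function

Claude

*Autonomous unpublished manuscript*

**Abstract.** Gürbüzbalaban and Overton stated that Nesterov's piecewise linear Chebyshev–Rosenbrock function on $\mathbf R^n$ has exactly $2^{n-1}$ Clarke stationary points, that all but the global minimizer admit a direction of linear descent, and that only the global minimizer is Mordukhovich stationary. We show that the count is false for every $n\ge3$. For $n\ge 2$ the correct number is $(3^{n-1}+1)/2$, and we list the points. The other two assertions are true. We give a short proof of the corrected theorem, using one explicit descent direction and one rule for the signs of the partial derivatives.

*Keywords:* Nonsmooth optimization; Clarke stationarity; Variational analysis

## 1. Introduction

In 2008, Nesterov proposed several test functions whose graphs contain a long, oscillating valley (see [1]). Two of them are nonsmooth. For $n\ge2$, they are

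$$\hat f(x)=\frac14(x_1-1)^2+\sum_{i=1}^{n-1}|x_{i+1}-2x_i^2+1|$$

and the subject of this paper,

$$f(x)=\frac14|x_1-1|+\sum_{i=1}^{n-1}\bigl|x_{i+1}-2|x_i|+1\bigr|. \tag{1}$$

Both have the unique global minimizer $x^*=[1,\dots,1]^T$. The floor of the valley of $f$ is the polygonal curve

$$S=\{x:\ x_{i+1}=2|x_i|-1,\ i=1,\dots,n-1\}.$$

The main result of Gürbüzbalaban and Overton [1, Theorems 2 and 3] consists of four assertions.

- **(A)** The only Mordukhovich stationary point of $f$ is $x^*$.
- **(B)** Every Clarke stationary point other than $x^*$ admits a direction of linear descent, and so is not a local minimizer.
- **(C)** There are $2^{n-1}-1$ points of $S$ with $x_j=0$ for some $j<n$, and they are Clarke stationary.
- **(D)** Apart from these points and $x^*$, there are no Clarke stationary points.

This result cannot be proved as printed, because **(D) is false for every $n\ge3$**. For example, when $n=3$, the point $[0,0,-1]^T$ is Clarke stationary and does not lie in $S$. The proof in [1] begins by taking $f$ to be smooth outside $S$. However, leaving $S$ forces only one term of the sum in (1) to be nonzero, and the others may still have kinks. The same step is used in the proof of (A). We know of no earlier correction.

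We prove (A), (B) and (C) in full, and replace (D) by a complete list of the Clarke stationary points. The list shows that (D) does hold for $n=2$, and for all $n$ if only points of $S$ are considered. The argument in [1] relies on the theory of partial smoothness [2], a computation of normal spaces and a limiting argument for multipliers. Ours needs only the definitions and the separation of a point from a polytope.

Several ingredients have precedents. Our descent direction extends the direction along $S$ used in [1]. The idea of prescribing the signs of the first partial derivatives while reversing the remaining ones together comes from the proof of [1, Theorem 2]. Bounding subgradients from below by a rate of descent is standard in the theory of slopes [3]. Griewank and Walther [4] developed optimality conditions, with associated descent directions, for functions built from absolute values under a linear independence condition on the kinks, and illustrated them on Nesterov's examples. Under that condition every choice of signs at the kinks is realized nearby [5, Lemma 6]. We do not use this theory, since the few sign patterns we need can be written down directly.

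Section 2 contains the counterexample and the proofs. Section 3 gives small examples and relates them to the experiments in [1].

## 2. Main results

We first recall the two subdifferentials. Throughout, $\|\cdot\|$ is the Euclidean norm and $\phi:\mathbf R^n\to\mathbf R$ is locally Lipschitz.

**Definition 1** (*Clarke subdifferential*). Let $A$ be a set of measure zero outside which $\phi$ is differentiable. Then

$$\partial^C\phi(x)=\operatorname{conv}\Bigl\{\lim_{m\to\infty}\nabla\phi(y^m):\ y^m\to x,\ y^m\notin A\Bigr\}.$$

This set does not depend on the choice of $A$ [6, Theorem 2.5.1].

**Definition 2** (*Mordukhovich subdifferential* [7]). A vector $v$ is a *regular subgradient* of $\phi$ at $x$ if

$$\phi(z)\ge\phi(x)+\langle v,z-x\rangle+o(\|z-x\|)\quad\text{as } z\to x.$$

The set $\partial^M\phi(x)$ consists of all limits of regular subgradients taken at points $y^m\to x$.

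A point $x$ is *Clarke stationary* if $0\in\partial^C\phi(x)$ and *Mordukhovich stationary* if $0\in\partial^M\phi(x)$. A local minimizer is stationary in both senses. A *direction of linear descent* is one in which the one-sided directional derivative is negative.

The following example already disproves (D).

**Example 1.** Let $n=3$ and $x=[0,0,-1]^T$. Since $x_2-2|x_1|+1=1$, we have $x\notin S$, and for $y$ near $x$,

$$f(y)=\tfrac14(1-y_1)+\bigl(y_2-2|y_1|+1\bigr)+\bigl|y_3-2|y_2|+1\bigr|.$$

The signs $a,b,c\in\{-1,1\}$ of $y_1$, $y_2$ and $y_3-2|y_2|+1$ can be chosen independently at points arbitrarily close to $x$. The corresponding gradient is $[-\frac14-2a,\ 1-2bc,\ c]^T$. Hence

$$\partial^Cf(x)=[-\tfrac94,\tfrac74]\times[-1,3]\times[-1,1],$$

which contains $0$ in its interior.

For general $n\ge2$, write $f=\sum_{i=0}^{n-1}w_i|r_i|$, where

$$r_0(x)=x_1-1,\quad w_0=\tfrac14,\qquad r_i(x)=x_{i+1}-2|x_i|+1,\quad w_i=1\quad(1\le i<n).$$

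The residuals $r_i$ all vanish only at $x^*$. The first lemma says that any nonzero residual can be reduced while the others are held fixed.

**Lemma 1.** *Suppose that $r_k(x)\ne0$, where $0\le k<n$. There is a vector $d$ with $\|d\|<2^n$ such that*

$$f(x+\tau d)=f(x)-w_k\tau\quad\text{for all small }\tau>0. \tag{2}$$

*If $x_i\neq0$ for all $k<i<n$, then the same $d$ satisfies (2) at every point near $x$.*

**Proof.** Put $d_i=0$ for $i\le k$ and $d_{k+1}=-\operatorname{sign}r_k(x)$. For $k<i<n$, put

$$d_{i+1}=\begin{cases}2\operatorname{sign}(x_i)\,d_i&\text{if }x_i\ne0,\\ 2|d_i|&\text{if }x_i=0.\end{cases}$$

Then $\|d\|\le1+2+\dots+2^{n-1}<2^n$. Move from $x$ to $x+\tau d$, with $\tau>0$ small. For $i<k$, the residual $r_i$ is unchanged because its variables are unchanged. For $i>k$, it is unchanged because $2|x_i+\tau d_i|=2|x_i|+\tau d_{i+1}$. Finally, $|r_k|$ decreases by $\tau$. This proves (2).

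The vector $d$ depends only on the signs of $r_k(x),x_{k+1},\dots,x_{n-1}$. If these numbers are nonzero, their signs are constant near $x$. □

Assertions (A) and (B) follow at once, in a stronger form.

**Theorem 1.** *At every $x\ne x^*$, the function $f$ has a direction of linear descent, and every $v\in\partial^Mf(x)$ satisfies $\|v\|\ge2^{-n-2}$. In particular, $x^*$ is the only local minimizer and the only Mordukhovich stationary point of $f$.*

**Proof.** Some residual is nonzero at $x$, so Lemma 1 gives a direction of linear descent $d$. By (2), every regular subgradient $v$ at $x$ satisfies $\langle v,d\rangle\le-\frac14$, and hence $\|v\|\ge2^{-n-2}$. This bound holds throughout the open set $\mathbf R^n\setminus\{x^*\}$, so it passes to the limits in Definition 2. □

We turn to Clarke stationarity. Call $y$ *generic* if $y_1,\dots,y_{n-1}$ and all the residuals $r_i(y)$ are nonzero. The other points lie in finitely many hyperplanes. Near a generic point $f$ is affine, and with $t_i=w_i\operatorname{sign}r_i(y)$ its partial derivatives are

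$$\partial_if(y)=t_{i-1}-2\operatorname{sign}(y_i)\,t_i\quad(1\le i<n),\qquad \partial_nf(y)=t_{n-1}. \tag{3}$$

Since $|t_{i-1}|\le 1=|t_i|$ for $i\ge1$, we obtain the sign rule

$$\operatorname{sign}\partial_if(y)=-\operatorname{sign}\bigl(y_i\,r_i(y)\bigr)\qquad(1\le i<n). \tag{4}$$

**Lemma 2.** *A point $x$ fails to be Clarke stationary for $f$ if and only if there is a vector $d$ with $\langle\nabla f(y),d\rangle<0$ for all generic $y$ near $x$.*

**Proof.** The gradients (3) take finitely many values. So all sufficiently small neighborhoods of $x$ yield the same finite set $G$ of gradients at generic points, and $\partial^Cf(x)=\operatorname{conv}G$. The origin lies outside this polytope exactly when a hyperplane strictly separates it from $G$. □

The next theorem proves (C) and corrects (D).

**Theorem 2.** *A point $x\neq x^*$ is Clarke stationary for $f$ if and only if, for some $j\in\{1,\dots,n-1\}$,*

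$$x_j=0,\qquad r_i(x)=0\quad(j\le i<n),\qquad x_i\,r_i(x)=0\quad(1\le i<j). \tag{5}$$

*Including $x^*$, there are exactly $(3^{n-1}+1)/2$ Clarke stationary points. Exactly $2^{n-1}$ of them lie in $S$, namely $x^*$ and the points of $S$ with $x_j=0$ for some $j<n$.*

**Proof.** *Solutions of (5).* The first two conditions say that $x_j=0$, $x_{j+1}=-1$ and $x_i=1$ for $i>j+1$. In particular, $x$ determines $j$. The third says that

$$x_i\in\Bigl\{0,\ \frac{1+x_{i+1}}2,\ -\frac{1+x_{i+1}}2\Bigr\}\qquad(i=j-1,\dots,1).$$

If $|x_{i+1}|<1$, these are three distinct numbers in $(-1,1)$, and only the two nonzero ones give $r_i(x)=0$. Working backwards from $x_j=0$, we find that $|x_i|<1$ for all $i\le j$, and that (5) has $3^{j-1}$ solutions, of which $2^{j-1}$ lie in $S$. Summing over $j$ and adding $x^*$ gives the two counts. Every point of $S$ with $x_j=0$ clearly satisfies (5). It remains to prove the equivalence.

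*Necessity.* Let $x\ne x^*$ be Clarke stationary. If $x_ir_i(x)\ne0$ for some $1\le i<n$, then by (4) $\partial_if$ has a fixed nonzero sign at the generic points near $x$, contrary to Lemma 2. So all these products vanish.

Now let $k$ be the largest index with $r_k(x)\ne0$. If $x_i\ne0$ for all $k<i<n$, then Lemma 1 gives $\langle\nabla f(y),d\rangle=-w_k$ at all generic $y$ near $x$, again contrary to Lemma 2. So $x_j=0$ for some $k<j<n$, and (5) holds by the choice of $k$.

*Sufficiency.* Let $x$ satisfy (5), and fix $d\in\mathbf R^n$. By Lemma 2, it suffices to find generic points $y\to x$ with $\langle\nabla f(y),d\rangle\ge0$. Given signs $\sigma,\sigma_1,\dots,\sigma_j\in\{-1,1\}$ and a small $\varepsilon>0$, define $y$ outwards from its $j$th coordinate:

$$y_j=\sigma\sigma_j\varepsilon,\qquad y_{i+1}=2|y_i|-1+\sigma\varepsilon\quad(i=j,\dots,n-1),$$

and, for $i=j-1,\dots,1$,

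$$y_i=\begin{cases}\sigma_i\varepsilon&\text{if }x_i=0,\\ \operatorname{sign}(x_i)\,\dfrac{1+y_{i+1}}2-\sigma_i\varepsilon&\text{if }x_i\ne0.\end{cases}$$

Then $y\to x$ as $\varepsilon\to0$. For $i\ge j$ we have $r_i(y)=\sigma\varepsilon$. For $1\le i<j$ and small $\varepsilon$, we have $r_i(y)>0$ if $x_i=0$, and $r_i(y)=2\operatorname{sign}(x_i)\sigma_i\varepsilon$ otherwise. Therefore $y_ir_i(y)$ has sign $\sigma_i$ for every $1\le i\le j$. Since $x_1<1$ and $|x_i|=1$ for $i>j$, the point $y$ is generic.

Choose each $\sigma_i$ so that $\sigma_id_i\le0$. By (4), $d_i\,\partial_if(y)\ge0$ for $i\le j$. By (3), the remaining terms add up to

$$\sum_{i>j}d_i\,\partial_if(y)=\sigma\Bigl(d_n+\sum_{j<i<n}(1-2\operatorname{sign}x_i)\,d_i\Bigr),$$

which is nonnegative for a suitable choice of $\sigma$. Thus $\langle\nabla f(y),d\rangle\ge0$. □

The proof of [1, Theorem 1], which says that $x^*$ is the only stationary point of $\hat f$, makes the same smoothness claim off the valley floor, but that theorem is correct. Indeed, the substitution $u_1=x_1-1$, $u_{i+1}=x_{i+1}-2x_i^2+1$ is a diffeomorphism of $\mathbf R^n$, so it preserves stationarity in both senses. It turns $\hat f$ into the convex function $\frac14u_1^2+|u_2|+\dots+|u_n|$, whose only stationary point is $u=0$.

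## 3. Numerical examples

The values in this section are exact and follow from Section 2; we have run no new experiments. For $n=3$ there are five Clarke stationary points. The table lists them, together with the direction of Lemma 1 for the last nonzero residual.

| $x^T$ | in $S$ | $f(x)$ | $d^T$ | slope along $d$ |
|---|---|---|---|---|
| $[1,1,1]$ | yes | $0$ | none | none |
| $[\frac12,0,-1]$ | yes | $\frac18$ | $[1,2,4]$ | $-\frac14$ |
| $[0,-1,1]$ | yes | $\frac14$ | $[1,2,-4]$ | $-\frac14$ |
| $[-\frac12,0,-1]$ | yes | $\frac38$ | $[1,-2,4]$ | $-\frac14$ |
| $[0,0,-1]$ | no | $\frac54$ | $[0,-1,2]$ | $-1$ |

For $n=5$ and $n=6$, the BFGS experiments in [1] found 16 and 32 Clarke stationary points. These are the numbers of such points in $S$, whereas the totals are 41 and 122.

The additional points are easy to leave. At each of them there is an index $1\le i<n$ with $x_i=0$ and $r_i(x)>0$. Changing $x_i$ by a small $\tau$ of either sign lowers $|r_i|$ by $2|\tau|$, raises $w_{i-1}|r_{i-1}|$ by at most $|\tau|$, and affects no other term. Hence, with $e_i$ the $i$th coordinate vector,

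$$f(x+\tau e_i)\le f(x)-|\tau|.$$

This may explain why the experiments did not reveal these points, but we prove nothing about the behavior of algorithms.

## 4. Conclusion

The stationary points of $f$ are determined by two elementary facts: one residual can be reduced without disturbing the others, and at generic points $\partial_if$ has the sign opposite to that of $x_ir_i(x)$ for $i<n$. The qualitative conclusion of Gürbüzbalaban and Overton stands, and the gap between the two notions of stationarity is wider than they stated. The function has a single Mordukhovich stationary point and $(3^{n-1}+1)/2$ Clarke stationary points.
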